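# Beyond 1 − 1/e: Adaptive Discount Allocation in Social Networks with Power-Concave Adoption Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm offers discounts one at a time to the $n$ users of a social network, pays only for accepted offers, and observes the resulting cascades. Tang and Yuan showed that a greedy policy earns nearly $1-1/e$ of the optimum when the budget is large. We show that this barrier disappears when users respond gradually to price, and we identify the constant that replaces it. We assume that users have independent thresholds and that discounts can be finely tuned. We also assume that, for some $\alpha\ge1$, each acceptance probability is a continuous concave function of $d^\alpha$ that vanishes at discount $d=0$.

Under a budget on expected spending, a new damped greedy policy achieves ratio $\rho_\alpha-\varepsilon$, where
$$\rho_\alpha=1-\exp\Big(-\min_{s>0}\frac{s}{(1-e^{-s})^{1+1/\alpha}}\Big).$$
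For concave curves, $\rho_1>0.91417$. The policy handles any monotone submodular reward on the adopters. For rewards given by a value oracle, no policy with subexponentially many queries beats $\rho_\alpha$ when $\alpha\ge1.08$, or $0.91422$ when $\alpha=1$.

Under a hard budget, with the number of adopters as the reward, the original greedy policy achieves $1-\exp(-(1+\alpha)^{1/\alpha})-O(\varepsilon)$, about $0.864$ for concave curves. This requires a fine menu and a budget at least of order $\varepsilon^{-2}\log(n/\varepsilon)$ times the largest discount.

## 1. Introduction

A discount wins a customer, and that customer may bring in her friends. Imagine a firm that knows who influences whom but does not know how large a discount each person needs. It can make an offer, watch what happens, and then choose its next offer. How close can an efficient policy come to the best possible campaign?

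Tang and Yuan (2016) formulated this adaptive discount allocation problem. Their greedy policy has ratio $1-e^{-(B-d_{\max})/B}$, where $B$ is the budget and $d_{\max}$ is the largest discount. The limit $1-1/e$ appears final, because the problem contains maximum coverage (Feige 1998). That reduction, however, uses customers whose acceptance probability jumps from zero to one at a single price. The usual demand curves rise gradually.

We measure how abruptly a curve can rise by a parameter $\alpha\ge1$. Concave curves have $\alpha=1$, common S-shaped curves have finite $\alpha$, and step functions arise as $\alpha\to\infty$. For independent users with such curves, we study two kinds of budget.

- **Hard budget.** Spending must never exceed $B$, and the reward is the number of adopters. Given a fine menu and a large budget, the unmodified greedy policy has ratio close to $1-\exp(-(1+\alpha)^{1/\alpha})$ (Theorem 1). It needs no knowledge of the curves or of $\alpha$.
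- **Expected budget.** Expected spending must not exceed $B$. We design a policy that moves each user's offer gradually toward a target set by her current network value. Its ratio is $\rho_\alpha-\varepsilon$ for every monotone submodular reward (Theorem 2). In the value oracle model this is optimal for all $\alpha\ge1.08$, and within $5\cdot10^{-5}$ of optimal for $\alpha=1$ (Theorem 3).

The limiting ratios, rounded down, are as follows.

| $\alpha$ | 1 | 2 | 4 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| Guarantee of Tang and Yuan | 0.632 | 0.632 | 0.632 | 0.632 | 0.632 |
| Greedy, hard budget | 0.864 | 0.823 | 0.775 | 0.719 | 0.632 |
| Damped greedy, expected budget | 0.914 | 0.858 | 0.798 | 0.729 | 0.632 |
| Value oracle upper bound | 0.914 | 0.858 | 0.798 | 0.729 | 0.632 |

Both policies are compared with the best adaptive policy, on an arbitrary network. Two questions remain open. The upper bound uses an oracle reward, so it does not exclude a better ratio for counting adopters in an explicitly given network. We also do not determine the optimal ratio for hard budgets.

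## 2. Related Work

Two lines of work are relevant. The first concerns seeding and discounts. Kempe et al. (2003) proved the $1-1/e$ guarantee for influence maximization, and Golovin and Krause (2011) extended it to adaptive seeding. Non-adaptive partial incentives were studied by Demaine et al. (2014) and Yang et al. (2016). Tang and Yuan (2016) is the closest work to ours. Later variants limit the number of offers (Tang 2018), restrict access to users (Feng et al. 2020), or allow repeated attempts under an expected budget (Guo and Wu 2020). We know of no earlier guarantee above $1-1/e$ for adaptive discount allocation on general networks.

The second line looks for conditions under which non-adaptive submodular maximization beats $1-1/e$. Examples are bounded curvature (Sviridenko et al. 2017), a random budget (Rubinstein and Zhao 2022), and constraints that admit a constant fraction of the ground set (Feldman et al. 2011, Filmus et al. 2025). Our condition concerns only the distribution of each user's cost. Our ratio resembles the ratio $1-(1-c)^{1/c}$ in the last two papers.

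We borrow several tools. Lemma 1 is the standard argument of Golovin and Krause. Our geometric weights follow the distorted greedy method (Harshaw et al. 2019). Inequality (2) is familiar from selfish routing (Roughgarden 2003), and Huang and Kim (2015) derived online pricing rules for power costs from differential inequalities. Lemma 3(a) is an inequality of Opial type (Boyd and Wong 1967). The upper bound uses the symmetry gap method (Mirrokni et al. 2008, Vondrák 2013). The main new ingredients are the damped offer rule with its two simultaneously sharp inequalities, and a concentration bound for two policies that probe the same users.

## 3. Network Model and Diffusion Process

The network is a directed graph $G=(V,E)$ with $n$ users. A campaign alternates between two stages.

- **Seeding stage.** User $v$ has a hidden threshold $\theta_v\in[0,d_{\max}]\cup\{\infty\}$. She accepts a discount $d\in[0,d_{\max}]$ exactly when $d\ge\theta_v$. She then becomes a *seed*, and the firm pays $d$. A refusal is free, and the user can still be approached or influenced later. Her *adoption curve* is $p_v(d)=\Pr[\theta_v\le d]$.
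- **Diffusion stage.** We use the independent cascade model, in which each edge is live with a given probability. The *adopters* are the users reachable from a seed along live edges. The firm observes the states of all edges that leave adopters.

All thresholds and edge states are mutually independent. The firm earns $R(A)$ from the adopter set $A$, where $R$ is monotone and submodular with $R(\emptyset)=0$. Tang and Yuan take $R(A)=|A|$.

**Definition 1 (Power-concave curve).** For $\alpha\ge1$, a curve $p$ is *$\alpha$-concave* if it is continuous, $p(0)=0$, and $x\mapsto p(x^{1/\alpha})$ is concave.

Examples are $\min\{1,(d/a)^\alpha\}$, the Weibull curve $1-e^{-(d/a)^\alpha}$, and the Hill curve $d^\alpha/(a^\alpha+d^\alpha)$. The class grows with $\alpha$. Throughout, all curves are $\alpha$-concave, although they may differ from user to user. We write
$$\beta=1+1/\alpha\in(1,2],\qquad \kappa=(1+\alpha)^{1/\alpha}\in(1,2].$$

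The finite part of $\theta_v^\alpha$ has a nonincreasing density, and every such density is a mixture of uniform densities on intervals $[0,b]$. We may therefore generate $\theta_v$ in two steps. First, either $\theta_v$ is set to $\infty$ or a *scale* $b_v\in(0,d_{\max}^\alpha]$ is drawn. Second, $\theta_v^\alpha$ is drawn uniformly from $[0,b_v]$. Given the scale, for $0\le x\le b_v$,
$$\Pr[\theta_v^\alpha\le x]=\frac{x}{b_v},\qquad 
\mathbb E\big[\theta_v\mathbf 1[\theta_v^\alpha\le x]\big]=\frac{x^\beta}{\beta b_v}.\tag{1}$$
Scales appear only in the analysis. Users with $\theta_v=\infty$ contribute zero to the sums we estimate.

## 4. Problem Formulation

### 4.1 Policies and Budgets

**Definition 2 (Adaptive policy).** A policy $\pi$ makes a bounded number of offers to non-adopters. It chooses each offer from its previous observations and its own random bits. We write $f(\pi)$ for its expected reward and $c(\pi)$ for the expected sum of the thresholds of its seeds.

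The expected spending of $\pi$ is at least $c(\pi)$. Given $B\ge d_{\max}$, we consider two problems.

> **Hard budget:** maximize $f(\pi)$, spending at most $B$ in every realization.
>
> **Expected budget:** maximize $f(\pi)$, spending at most $B$ in expectation.

The two suprema satisfy $\mathrm{OPT}_{\rm hard}\le\mathrm{OPT}_{\rm exp}$.

A single user with $p(d)=d$ shows why the shape of the curve matters. Suppose that we offer her up to $q$, while a competing policy offers up to $\tau>q$. The competitor recruits her and we do not with probability $\tau-q$. A greedy rule values her in proportion to $q$, so our expected loss is proportional to $q(\tau-q)\le\tau^2/4$. This is half of $\tau^2/2$, the least that the competitor can pay in expectation. For a step curve the two quantities can be arbitrarily close.

In general, maximizing over $q$ gives
$$\kappa\, q\,(\tau^\alpha-q^\alpha)\le \tau^{\alpha+1}/\beta\qquad(0\le q\le\tau).\tag{2}$$

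### 4.2 Marginal Benefits

For $v\notin A$, let $Z$ be the set reached from $v$ in a fresh live-edge sample of $G[V\setminus A]$. Define $\Delta(v\mid A)=\mathbb E[R(A\cup Z)-R(A)]$, and put $\Delta(v\mid A)=0$ for $v\in A$. Like Tang and Yuan, we let policies evaluate $\Delta$.

**Lemma 1.** The function $\Delta(v\mid A)$ is nonincreasing in $A$. Let $A$ be the adopter set of a policy stopped by a rule that depends only on its history and the thresholds. Let $O$ be the seed set of another policy $\pi$, run separately on the same realization. Then
$$f(\pi)\le \mathbb E R(A)+\mathbb E\sum_{v\in O}\Delta(v\mid A).$$

*Proof.* Enlarging $A$ shrinks $Z$ in every sample. The first claim follows because $R$ is monotone and submodular.

For the second, condition on all thresholds. Run the stopped policy and then $\pi$, and let $A'$ be the current union of their adopter sets. No edge with its tail outside $A'$ has been observed. When $\pi$ seeds $v$, the conditional expected increase of $R(A')$ is therefore $\Delta(v\mid A')\le\Delta(v\mid A)$. Sum over the seeds and use monotonicity of $R$. $\square$

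For the same reason, a policy's own expected gain from seeding $v$ is $\Delta(v\mid A)$, given its history and all thresholds.

## 5. Discount Allocation with a Hard Budget

### 5.1 Policy Description

In this section $R(A)=|A|$. The greedy policy $\pi^{\rm greedy}$ of Tang and Yuan uses a menu $0<d_1<\dots<d_m=d_{\max}$. Among the affordable pairs $\langle v,d\rangle$ with $v\notin A$ that have not been refused, it probes one that maximizes $\Delta(v\mid A)/d$. Each user thus receives her offers in increasing order.

Put $d_0=0$. We call the menu *$\varepsilon$-fine* if $d_{j+1}\le(1+\varepsilon)d_j+\varepsilon B/n$ for $0\le j<m$. Such a menu needs only $O(\varepsilon^{-1}\log(n/\varepsilon))$ entries. The competing policy is not restricted to the menu.

### 5.2 Performance Analysis

Inequality (2) bounds an average. Under a hard budget, the greedy benefit-to-cost ratio is random and may be correlated with our losses, so we need a bound that holds with high probability. The difficulty is that two policies may examine the users in unrelated orders. We handle it by inclusion and exclusion over three experiments.

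**Lemma 2.** Let $0<\varepsilon\le1$. Run two policies separately on the same realization, each with hard budget $B$. Let $q_v$ and $\tau_v$ be their highest offers to $v$, or zero if there is none. Put $Y=\sum_v q_v\mathbf 1[q_v<\theta_v\le\tau_v]$. Then
$$\Pr[\kappa Y>(1+12\varepsilon)B]\le4\exp\Big(-\frac{\varepsilon^2B}{15d_{\max}}\Big).$$

*Proof.* Condition on the scales, the live edges, and the random bits of both policies. In the analysis, an acceptance also reveals the threshold.

*Two martingales for one user.* Drop the index $v$. Let
$$P(\ell)=\Pr[\theta\le\ell],\qquad C(\ell)=\mathbb E[\theta\mathbf 1[\theta\le\ell]],\qquad 
\Gamma(\ell)=\min\{C(\ell),\,\ell(1-P(\ell))\}.$$
Where $P<1$, put $J=\Gamma/(1-P)$ and $j=d\Gamma/dP$. Clearly $0\le J(\ell)\le\ell$.

By (1), $C(\ell)=\ell P(\ell)/\beta$ on the support. Hence $j(\ell)=\ell$ where $P<\beta/(\beta+1)$. On the rest of the support, $P\ge1/2$ and
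$$j(\ell)=\ell\Big(\frac{1-P}{\alpha P}-1\Big)\in[-\ell,0].$$
Thus $|j(\ell)|\le\ell$. Since $\int_\ell^{\ell'}j\,dP=\Gamma(\ell')-\Gamma(\ell)$, the process
$$U(\ell)=J(\ell)\mathbf 1[\theta>\ell]-j(\theta)\mathbf 1[\theta\le\ell]$$
is a martingale as the offer $\ell$ rises, and $U(0)=0$.

If $\theta>q$, let $W(\ell)$, for $\ell\ge q$, be the conditional expectation of $(\kappa q-\theta)^+$ after an offer $\ell$. This martingale takes values in $[0,q]$, because $\kappa\le2$. By (1) and (2),
$$(1-P(q))W(q)=\kappa q\,\big(P(\kappa q)-P(q)\big)-C(\kappa q)+C(q)\le C(q).$$
Here (2) is applied with $\tau=\min\{\kappa q,b^{1/\alpha}\}$. It follows that $W(q)\le J(q)$.

*A pathwise bound.* We claim that
$$\kappa q\mathbf 1[q<\theta\le\tau]-\theta\mathbf 1[\theta\le\tau]
\le U(q\wedge\tau)+\mathbf 1[\theta>q]\big(W(q\vee\tau)-W(q)\big).\tag{3}$$
There are three cases.

- If $\theta\le q\wedge\tau$, the claim is $-\theta\le-j(\theta)$.
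- If $\tau\le q$ and $\theta>\tau$, it is $0\le J(\tau)$.
- If $\tau>q$ and $\theta>q$, the left side is at most $W(\tau)$, and $W(q)\le J(q)=U(q)$.

Now use the identity $U(q\wedge\tau)=U(q)+U(\tau)-U(q\vee\tau)$ and sum (3) over users. The thresholds of the second policy's seeds total at most $B$, so
$$\kappa Y\le B+\sum_vU_v(q_v)+\sum_vU_v(\tau_v)-\sum_vU_v(q_v\vee\tau_v)
+\sum_{v:\,\theta_v>q_v}\big(W_v(q_v\vee\tau_v)-W_v(q_v)\big).$$

*Concentration.* Each of the four sums is the final value of a martingale that starts at zero and takes one step per offer. For the first two, run the corresponding policy alone. For the last two, run the first policy and then the second. Offers whose answer is already known contribute zero.

Consider one step of any of these martingales, with either sign. Let $D$ be its increment, and let $\gamma$ be the newly revealed threshold, or zero if none is revealed. Always $|D|\le2d_{\max}$. On acceptance $|D|\le2\gamma$, and on refusal $D$ takes a single value determined by the past.

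Take expectations conditional on the past. Since $\mathbb ED=0$, we have $\mathbb E|D|\le4\mathbb E\gamma$, and hence $\mathbb E(D-\varepsilon\gamma)^2\le15d_{\max}\mathbb E\gamma$. Put $t=\varepsilon/(15d_{\max})$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb Ee^{t(D-\varepsilon\gamma)}\le1$.

The revealed thresholds total at most $2B$. By Markov's inequality, each signed sum therefore exceeds $3\varepsilon B$ with probability at most $e^{-t\varepsilon B}$. A union bound completes the proof. $\square$

**Theorem 1.** Let $R(A)=|A|$, let all curves be $\alpha$-concave, and let $0<\varepsilon\le1/4$. If the menu is $\varepsilon$-fine and $B\ge30\varepsilon^{-2}d_{\max}\ln(2n^2/\varepsilon)$, then
$$f(\pi^{\rm greedy})\ge\big(1-e^{-\kappa}-O(\varepsilon)\big)\,\mathrm{OPT}_{\rm hard}.$$

*Proof.* For $0\le s<B-d_{\max}$, stop the greedy policy at the first acceptance that takes its spending above $s$. Let $A_s$ be the adopter set just before this acceptance, and let $r_s$ be the benefit-to-cost ratio of the accepted pair. If there is no such acceptance, let $A_s$ be the final adopter set and put $r_s=0$. In that case every non-adopter has refused $d_{\max}$.

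An accepted pair of cost $d$ determines $r_s$ on an interval of length $d$. Therefore $F(s)=\int_0^s\mathbb Er_t\,dt$ satisfies
$$\mathbb E|A_s|\le F(s),\qquad F(B-d_{\max})\le f(\pi^{\rm greedy}).$$

Let $\pi$ be a feasible policy with seed set $O$. Apply Lemma 2 to the stopped greedy policy and $\pi$. Every $v\in O\setminus A_s$ still has an affordable next offer, and $\Delta(v\mid A_s)$ is at most $r_s$ times that offer. The offer is at most $d_{\max}$ for the user who has just accepted, and at most $(1+\varepsilon)q_v+\varepsilon B/n$ for the others. Since $d_{\max}\le\varepsilon B$, outside the bad event of Lemma 2 we have
$$\sum_{v\in O}\Delta(v\mid A_s)\le r_s\big((1+\varepsilon)Y+\varepsilon B+d_{\max}\big)\le r_s(1+20\varepsilon)B/\kappa .$$

On the bad event the sum is at most $n^2$. Let $P_0$ be the probability that some threshold is finite, so that $P_0\le\mathrm{OPT}_{\rm hard}$. The bad event requires at least two finite thresholds, so by independence its probability is at most $P_0^2$. The geometric mean of this bound and that of Lemma 2 is $2P_0e^{-\varepsilon^2B/(30d_{\max})}\le\varepsilon P_0/n^2$.

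Apply Lemma 1 and take the supremum over $\pi$. For almost every $s$,
$$(1-\varepsilon)\mathrm{OPT}_{\rm hard}\le F(s)+\frac{(1+20\varepsilon)B}{\kappa}F'(s).$$
Integrating up to $B-d_{\max}\ge(1-\varepsilon)B$ gives the ratio $(1-\varepsilon)\big(1-e^{-\kappa(1-\varepsilon)/(1+20\varepsilon)}\big)$. $\square$

## 6. Discount Allocation with an Expected Budget

Theorem 1 bounds the loss at each moment separately. We now control each user's loss over the whole campaign. In this section $R$ is any monotone submodular reward.

### 6.1 Damped Greedy Policy

#### 6.1.1 Policy Description

Write $w(s)=e^s-1$ and $\xi(s)=1-e^{-s}$. The logarithmic derivative of $s/\xi^\beta$ is $1/s-\beta/w$. Its minimum is therefore attained at the unique $h>0$ with $w(h)=\beta h$. Put
$$T=h/\xi(h)^\beta,\qquad\text{so that}\qquad \rho_\alpha=1-e^{-T}.$$
On $[0,h]$ define
$$H(s)=\frac{\alpha}{T}\,e^{\beta s}\Big(\frac{\beta s}{w(s)}-1\Big),\qquad 
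K(s)=\frac{\alpha\beta}{T}\cdot\frac{w(s)-s}{\xi(s)^\beta},$$
taking limits at zero. Both functions are continuous and nonnegative. Moreover, $H$ is smooth, $H>0$ on $[0,h)$, and $H(h)=0$.

The policy makes $N$ passes over the users, where $N$ depends only on $\alpha$ and an accuracy parameter $\varepsilon$. Let $\delta=h/N$ and $\eta=T/N$. Let $H_i$ and $K_i$ be the maxima of $H$ and $K$ on $[(i-1)\delta,i\delta]$, and let $\omega_i=(1+\eta)^{i-1-N}$.

Each user has a *level* $x_v$, which corresponds to the discount $x_v^{1/\alpha}$. The parameter $\lambda>0$ converts reward into money and will be fitted to the budget.

> **Algorithm 1: Damped Greedy Policy $\pi_\lambda$**
>
> Start with $A=\emptyset$ and all $x_v=0$. In each pass $i=1,\dots,N$, visit the users in a fixed order. At user $v$:
>
> 1. Compute the score $M=\beta\lambda\omega_i\,\Delta(v\mid A)$.
> 2. If $M\le K_ix_v^{1/\alpha}$, go to the next user.
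> 3. Otherwise find the unique $x'>x_v$ with
> $$H_i\Big(\frac{x'-x_v}{\delta}\Big)^{1/\alpha}+K_i\,(x')^{1/\alpha}=M.$$
> 4. Raise her offer to $\min\{(x')^{1/\alpha},d_{\max}\}$. On the way, offer every value $(\varepsilon B/n)(1+\varepsilon)^j$, $j\ge0$, that is passed. Stop if she accepts.
> 5. Set $x_v=x'$. If she accepted, observe the cascade and update $A$.

For $\alpha=1$, step 3 moves the offer a fraction $K_i\delta/(H_i+K_i\delta)$ of the way toward $M/K_i$. The offer thus depends on the whole history of the user's network value.

A seed is paid at most $(1+\varepsilon)\theta_v+\varepsilon B/n$. Hence
$$\text{the expected spending of }\pi_\lambda\text{ is at most }(1+\varepsilon)c(\pi_\lambda)+\varepsilon B.\tag{4}$$

#### 6.1.2 Performance Analysis

The coefficients $H$ and $K$ are chosen so that two inequalities hold for every path of levels. The first will bound our spending by our gains. The second will bound our missed gains by the competitor's spending.

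**Lemma 3.** Let $x:[0,h]\to[0,\infty)$ be Lipschitz and nondecreasing, with $x(0)=0$. Put $Q=H\dot x^{\beta-1}+Kx^{\beta-1}$. Then:

(a) $\displaystyle\int_0^tQ\,\dot x\,ds\ge x(t)^\beta$ for all $t\in[0,h]$.

(b) $\displaystyle\frac Th\int_0^hQ\,(y-x)^+ds\le y^\beta$ for all $y\ge0$.

*Proof.* (a) Let $a(s)=s/(T\xi^\beta)$, which is at least 1 by the choice of $T$. Substitution gives
$$a'=-(\beta-1)Hw^{-\beta},\qquad \beta a=\beta Hw^{1-\beta}+K .$$
By convexity, $\dot x^\beta\ge\beta\dot x(x/w)^{\beta-1}-(\beta-1)(x/w)^\beta$. Therefore
$$Q\dot x\ge\beta a\,x^{\beta-1}\dot x+a'x^\beta=\frac{d}{ds}\big(ax^\beta\big).$$
Since $a(s)x(s)^\beta=O(s)$ near zero, integration proves (a).

(b) By homogeneity, take $y=1$. Put $z=(1-x)^+$. Because $1<\beta\le2$, the weighted AM–GM inequality gives
$$\dot x^{\beta-1}z\le(\beta-1)\dot xz^{\beta-1}+(2-\beta)z^\beta .\tag{5}$$
We have $\dot xz^{\beta-1}=-\frac1\beta\frac{d}{ds}z^\beta$. Integrating by parts, with $z(0)=1$ and $H(h)=0$, yields
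$$\int_0^hQz\,ds\le\frac{\beta-1}{\beta}H(0)+\int_0^h\big(Dz^\beta+Kx^{\beta-1}z\big)\,ds,\tag{6}$$
where $\beta D=(\beta-1)H'+\beta(2-\beta)H$. Using $w'=1+w$, we find
$$\beta D=\frac{\alpha\beta}{T}\,e^{\beta s}\,\frac{(w-s)(\beta-1-w)}{w^2}=K\,\nu(w),
\qquad \nu(t):=(\beta-1)t^{\beta-2}-t^{\beta-1}.$$

Fix $s>0$ and view the last integrand in (6) as a function of $x$. It is zero for $x\ge1$. On $(0,1)$ its derivative is
$$K(1-x)^{\beta-1}\Big(\nu\Big(\frac{x}{1-x}\Big)-\nu(w)\Big).$$
Since $\nu$ is decreasing, the integrand is largest when $x/(1-x)=w$, that is, when $x=\xi(s)$.

The path $x=\xi$ therefore maximizes the right side of (6). On this path $\dot x=z=e^{-s}$, so (5) and (6) are equalities. Also,
$$Q=e^{-(\beta-1)s}(H+Kw^{\beta-1})=e^s/T$$
on this path. The maximum of the right side of (6) is thus $h/T$. $\square$

**Lemma 4.** For every $\varepsilon>0$, the following holds once $N$ is large enough in terms of $\alpha$ and $\varepsilon$. Let $M_1,\dots,M_N\ge0$ be arbitrary scores, and let $0=x_0\le\dots\le x_N$ be the levels produced by steps 2 and 3. Then, for all $b,y\ge0$,
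$$\sum_iM_i\,(x_i\wedge b-x_{i-1}\wedge b)\ge(x_N\wedge b)^\beta,\qquad
\eta\sum_iM_i\,(y-x_i)^+\le(1+\varepsilon)y^\beta.$$

*Proof.* Interpolate linearly with $x(i\delta)=x_i$. Put
$$Q_i=H_i\big((x_i-x_{i-1})/\delta\big)^{\beta-1}+K_ix_i^{\beta-1}.$$
Then $Q\le Q_i$ on the $i$th interval. Also $M_i\le Q_i$, with equality whenever the level rises. The first inequality follows from Lemma 3(a), applied at the first time that $x$ reaches $x_N\wedge b$.

For the second, take $y=1$ by homogeneity. Only intervals with $x_i<1$ contribute. Let $\sigma_N$ bound the oscillation of $H$ and of $K$ on every interval. On a contributing interval,
$$0\le Q_i-Q\le\sigma_N(2+\dot x)+(\max K)\big(x_i^{\beta-1}-x_{i-1}^{\beta-1}\big),$$
where we used $\dot x^{\beta-1}\le1+\dot x$. These errors integrate to at most $\sigma_N(2h+1)+\delta\max K$. Since $1-x_i\le1-x(s)\le1$ on the interval, Lemma 3(b) gives
$$\eta\sum_iM_i(1-x_i)^+\le1+\frac Th\big(\sigma_N(2h+1)+\delta\max K\big).$$
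The last term tends to zero by uniform continuity. $\square$

Fix $N$ so that Lemma 4 holds and $\hat\rho:=1-(1+\eta)^{-N}\ge\rho_\alpha-\varepsilon$.

**Lemma 5.** For every $\lambda>0$ and every policy $\pi$,
$$\lambda\big(f(\pi_\lambda)-\hat\rho f(\pi)\big)\ge c(\pi_\lambda)-(1+\varepsilon)c(\pi).\tag{7}$$

*Proof.* Let $A_i$ be the adopter set of $\pi_\lambda$ after pass $i$, and put $F_i=\mathbb ER(A_i)$. Let $O$ be the seed set of $\pi$.

Fix a user $v$ and write $X=\theta_v^\alpha$. Condition on her scale $b$, the other thresholds, the live edges, and the random bits. Consider the hypothetical runs of the two policies in which $v$ refuses every offer. Let $M_i$ and $x_i$ be her scores and levels in that run of $\pi_\lambda$. Let $\tau$ be her highest offer in that run of $\pi$, and put $y=\tau^\alpha\wedge b$. These numbers are fixed by the conditioning, while $X$ is uniform on $[0,b]$.

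Each actual run agrees with its hypothetical run until $v$ accepts. Thus $\pi_\lambda$ seeds her in pass $i$ exactly when $x_{i-1}<X\le x_i$, and $v\in O$ exactly when $X\le y$. By (1) and Lemma 4,
$$\mathbb E\sum_iM_i\mathbf 1[x_{i-1}<X\le x_i]\ge\beta\,\mathbb E\big[\theta_v\mathbf 1[X\le x_N]\big],\tag{8}$$
$$\eta\,\mathbb E\sum_iM_i\mathbf 1[x_i<X\le y]\le(1+\varepsilon)\beta\,\mathbb E\big[\theta_v\mathbf 1[v\in O]\big].\tag{9}$$

On the event $x_{i-1}<X\le x_i$, the score $M_i$ is $\beta\lambda\omega_i$ times her actual marginal benefit when she is seeded. Remove the conditioning and sum (8) over users to get
$$\lambda\sum_i\omega_i(F_i-F_{i-1})\ge c(\pi_\lambda).\tag{10}$$

If $X\le x_i$, then $v\in A_i$. Otherwise the actual and hypothetical runs agree through pass $i$, and her marginal benefit can only fall after her visit. Hence
$$\beta\lambda\omega_i\,\Delta(v\mid A_i)\mathbf 1[v\in O]\le M_i\mathbf 1[x_i<X\le y].$$
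Sum (9) over users and apply Lemma 1 after each pass. This gives
$$\lambda\eta\sum_i\omega_i\big(f(\pi)-F_i\big)\le(1+\varepsilon)c(\pi).\tag{11}$$

Subtract (11) from (10), and put $r_i=f(\pi)-F_i$. Since $\omega_{i+1}=(1+\eta)\omega_i$, the left side telescopes:
$$\lambda\sum_i(\omega_ir_{i-1}-\omega_{i+1}r_i)=\lambda\big((1+\eta)^{-N}r_0-r_N\big)=\lambda\big(F_N-\hat\rho f(\pi)\big).\qquad\square$$

It remains to choose $\lambda$. This is the only step that uses the individual curves.

**Theorem 2.** Fix $\alpha\ge1$ and $\varepsilon>0$. For $\alpha$-concave curves and any monotone submodular reward, there is a policy with expected spending at most $B$ and expected reward at least
$$(\rho_\alpha-\varepsilon)\,\mathrm{OPT}_{\rm exp}.$$
It uses a number of offers, evaluations of $\Delta$, and simulated campaigns that is polynomial in $n$.

*Proof.* Assume $\varepsilon\le1/10$. We prove the ratio $\rho_\alpha-O(\varepsilon)$, which suffices after rescaling $\varepsilon$.

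Let $\mu=\max_vp_v(d_{\max})\Delta(v\mid\emptyset)$. A single offer shows that $\mu\le\mathrm{OPT}_{\rm exp}$. By Lemma 1, every policy earns at most $n\mu$. We may assume $\mu>0$.

Consider the values $\lambda_j=(1+\varepsilon)^jB/(2n\mu)$, from $j=0$ up to the first that is at least $B/(\varepsilon\mu)$. There are $O(\varepsilon^{-1}\log(n/\varepsilon))$ of them. Taking $\pi$ to be the empty policy in (7) gives $c(\pi_{\lambda_0})\le B/2$.

Estimate every $c(\pi_{\lambda_j})$ to within $\varepsilon B$ by simulation. Each sample lies in $[0,nB]$. By Hoeffding's inequality, polynomially many samples make all estimates accurate except with probability $\varepsilon/n$. Assume for now that they are accurate, and put $B'=(1-4\varepsilon)B$. The first estimate is at most $B'$.

Let $\pi^*$ be any feasible policy. Let $\pi$ run $\pi^*$ with probability $1-6\varepsilon$ and otherwise do nothing. Then $(1+\varepsilon)c(\pi)\le(1-5\varepsilon)B$. There are two cases.

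- *No estimate exceeds $B'$.* Use the largest $\lambda_j$. By (7), the reward is at least $\hat\rho f(\pi)-B/\lambda_j\ge\hat\rho f(\pi)-\varepsilon\mu$.
- *Two consecutive estimates enclose $B'$.* Choose $\lambda\in\{\lambda_j,\lambda_{j+1}\}$ at random so that the mean estimate is $B'$. Then $\mathbb E\,c(\pi_\lambda)\ge(1-5\varepsilon)B$. Averaging (7) gives $\mathbb E[\lambda f(\pi_\lambda)]\ge\hat\rho f(\pi)\,\mathbb E\lambda$. Hence $\mathbb Ef(\pi_\lambda)\ge\hat\rho f(\pi)/(1+\varepsilon)$.

In both cases $\mathbb E\,c(\pi_\lambda)\le(1-3\varepsilon)B$, so (4) bounds the expected spending by $(1-\varepsilon)B$.

If neither case applies, the policy does nothing. Inaccurate estimates add at most $(\varepsilon/n)\,nB$ to the expected spending and reduce the guarantee by at most an $\varepsilon$ fraction. Take the supremum over $\pi^*$. $\square$

Lemma 4 allows arbitrary scores. If $\Delta$ is replaced by an estimate in $[\Delta/(1+\varepsilon),\Delta]$, then (10) still holds and (11) loses one more factor of $1+\varepsilon$. Approximate marginal benefits therefore suffice.

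**Corollary 1.** Suppose that every edge has probability zero or one. Then Theorem 2 also holds against a planner who sees all thresholds and pays each seed exactly her threshold, with expected spending at most $B$.

*Proof.* Let $I(S)$ be the reward generated by a seed set $S$. It is a deterministic submodular function, so the inequality of Lemma 1 holds for every random set $O$.

Choose $O$ to maximize $\lambda\hat\rho I(O)-(1+\varepsilon)\sum_{v\in O}\theta_v$. Given the other thresholds, $v\in O$ exactly when $\theta_v$ lies below a cutoff, apart from a tie of probability zero. The proof of Lemma 5 uses nothing else about $O$. So (7) holds for this maximizer, and hence for every planner. The proof of Theorem 2 now applies unchanged. $\square$

In particular, the ratio $\rho_\alpha-\varepsilon$ holds for monotone submodular maximization with independent $\alpha$-concave costs and an expected budget, without observing the costs in advance.

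**Corollary 2.** Let $R(A)=|A|$ and $\varepsilon\le1/10$. Suppose that each weakly connected component of $G$ has at most $\varepsilon^3B/d_{\max}$ users. Then the ratio $\rho_\alpha-O(\varepsilon)$ is attainable under a hard budget.

*Proof.* Use the policy from the proof of Theorem 2, but draw $\lambda$ independently in each component. Given accurate estimates, the components' payments are independent. Each is at most $\varepsilon^3B$, and their total has mean at most $(1-\varepsilon)B$ and variance at most $\varepsilon^3B^2$.

Stop the campaign when less than $d_{\max}$ remains. Fix a component. By Chebyshev's inequality, the others spend at most $(1-2\varepsilon^3)B$ with probability $1-O(\varepsilon)$. This event is independent of the fixed component, and on it the campaign is never stopped. Each component therefore keeps a $1-O(\varepsilon)$ fraction of its expected reward. $\square$

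### 6.2 Upper Bound in the Value Oracle Model

We now suppose that $R$ can be accessed only by querying its values. Define
$$\bar\rho_\alpha=1-\sup_{0<\phi\le1/2}\big(1-\phi^{1/\beta}\big)^{1/\phi}.$$

**Theorem 3.** Fix $\alpha\ge1$ and $\varepsilon>0$. Under either kind of budget, no policy making $e^{o(n)}$ value queries has ratio $\bar\rho_\alpha+\varepsilon$ for all monotone submodular rewards. This holds even if there are no edges, every curve is $p(d)=d^\alpha$ on $[0,1]$, and the policy is told all thresholds. Moreover, $\bar\rho_\alpha=\rho_\alpha$ for $\alpha\ge1.08$, and
$$0.91417<\rho_1\le\bar\rho_1\le\sqrt2-\tfrac12<0.91422 .$$

*Proof.* *The instance.* Fix a rational $\phi\le1/2$, and put $k=1/\phi\ge2$ and $B=\phi n/\beta$. Choose a uniformly random hidden set $S^*$ of $\phi n$ users. For $S\subseteq V$, write
$$x=\frac{|S\cap S^*|}{\phi n},\qquad y=\frac{|S\setminus S^*|}{(1-\phi)n},\qquad m=\phi x+(1-\phi)y=\frac{|S|}{n}.$$
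For a constant $\gamma<1$ close to 1, let
$$F_1(x,y)=1-(1-\gamma x)(1-\gamma y)^{k-1},\qquad F_0(x,y)=1-(1-\gamma m)^k.$$
Both functions are smooth on $[0,1]^2$ and have nonnegative first partial derivatives. Because $k\ge2$, all their second partial derivatives are nonpositive. Their values and gradients agree on the diagonal. Thus, with $t=x-y$, the difference $F_1-F_0$ is $O(t^2)$ and its gradient is $O(|t|)$.

Fix a smooth function $\zeta:\mathbb R\to[0,1]$ that is 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. For a large constant $L$, put $\chi(t)=\zeta(1+(\ln|t|)/L)$ and $\chi(0)=0$. Then $\chi=0$ for $|t|\le e^{-L}$, and $\chi(1)=1$. Both $t\chi'$ and $t^2\chi''$ are $O(1/L)$.

By the product rule, the gradient and Hessian of $(1-\chi)F_0+\chi F_1$ differ by $O(1/L)$ from the corresponding convex combinations of those of $F_0$ and $F_1$. The function $2m-m^2/2$ has first partial derivatives at least $\phi$ and second partial derivatives at most $-\phi^2$. Hence, for a constant $C$ independent of $L$,
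$$F=(1-\chi)F_0+\chi F_1+\frac CL\Big(2m-\frac{m^2}{2}\Big)$$
has nonnegative first and nonpositive second partial derivatives. So $R(S)=F(x,y)$ is monotone and submodular, with $R(\emptyset)=0$. Whenever $|x-y|\le e^{-L}$, it equals
$$R_0(S)=1-(1-\gamma m)^k+\frac CL\Big(2m-\frac{m^2}{2}\Big),$$
which does not depend on $S^*$.

*The optimum.* We have $\mathbb E\theta_v=1/\beta$. Approach the members of $S^*$ in turn, raising each offer in steps of $1/n$, as long as at least one unit of budget remains. By the law of large numbers, this recruits a $1-o(1)$ fraction of $S^*$ with probability $1-o(1)$. Both optima are therefore at least $F(1,0)-o(1)\ge\gamma-o(1)$.

*Policies with few queries.* Run the policy with all answers taken from $R_0$. Its queries and its final seed set are then independent of $S^*$. By Hoeffding's inequality for sampling without replacement, all these sets satisfy $|x-y|\le e^{-L}$, except with probability $e^{-\Omega(n)}$. Outside this exceptional event, the run and its reward agree with those under $R$. In particular, the expected spending under $R_0$ is at most $B+o(1)$.

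A user recruited with probability $a$ costs at least $\int_0^at^{1/\alpha}dt=a^\beta/\beta$ in expectation, even if her threshold is known. By convexity, the recruited fraction $m$ satisfies $(\mathbb Em)^\beta\le\phi+o(1)$. By concavity, the expected reward, averaged over $S^*$, is at most
$$1-\big(1-\phi^{1/\beta}\big)^{1/\phi}+2C/L+o(1).$$
Some fixed $S^*$ gives no more than this average. Choose $\phi$ near the supremum, then $\gamma$ near 1, then $L$ large. This proves the first claim.

*Comparison with $\rho_\alpha$.* Substitute $\phi=\xi(s)^\beta$. The supremum of $(1-\phi^{1/\beta})^{1/\phi}$ over all $0<\phi<1$ is then $e^{-T}$, attained at $\phi^*=u^\beta$ with $u=\xi(h)$. Thus $\bar\rho_\alpha=\rho_\alpha$ whenever $\phi^*\le1/2$.

The equation $w(h)=\beta h$ gives
$$\beta=\frac{u}{(1-u)\ln\frac1{1-u}},\qquad 
\ln\frac1{\phi^*}=\frac{\ln(1/u)}{1-u}\cdot\frac{u}{\ln\frac1{1-u}}.$$
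The first expression increases with $u$, and both factors of the second decrease. At $u=0.698$ we have $\beta>1.93>1+1/1.08$ and $\ln(1/\phi^*)>0.6939>\ln2$. Hence $\phi^*<1/2$ for every $\alpha\ge1.08$.

Finally, for $\alpha=1$ we have $h=1.25643\ldots$ and $T=2.45540\ldots$, so $\rho_1>0.91417$. Taking $\phi=1/2$ gives $\bar\rho_1\le1-(1-1/\sqrt2)^2=\sqrt2-\frac12$. $\square$
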